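# Fenchel Gap Functions of Low Rank and the Solutions of Monotone Vector Variational Inequalities That They Miss

Claude

*Autonomous unpublished manuscript*

**Abstract:** Altangerel, Boţ and Wanka attached two Fenchel-type maps to a vector variational inequality with $p$ criteria. One uses all matrices as dual variables, the other only certain matrices of rank at most one. We study what is lost when the rank is restricted. The rank of a solution is the least $r\ge1$ such that a dual variable of rank at most $r$ detects it.

Consider continuous monotone semialgebraic problems on closed convex sets whose solution set contains no line segment. We prove that their solutions of rank $r$ form a set of dimension at most $r(p-2)-\binom r2+1$. For $p\ge4$ these bounds are, up to semialgebraic homeomorphism, the only restrictions on the solutions of ranks $2,\dots,p$, even for affine operators on compact sets. For $p\ge3$ the sets missed by the rank-one map in this class are, in the same sense, exactly the semialgebraic sets of dimension at most $\binom{p-1}2+1$, whereas its zero set has dimension at most $p-1$. Without semialgebraicity there is no bound, already for three criteria.

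**Key words:** conjugate duality, vector variational inequality, gap function, monotone operator, lexicographic order, semialgebraic set

**AMS subject classification:** 14P10, 49J40, 49N15, 90C29

## 1 Introduction

Altangerel, Boţ and Wanka [1] used the conjugate duality of Tanino and Sawaragi [19] to construct gap functions for Giannessi's vector variational inequality [6]. Their Fenchel gap function is a union over all $p\times n$ matrices $T$. They also proposed a simpler map in which all rows of $T$ are equal. We ask how far such a simplification can go.

The zeros of the simpler map turn out to be the proper solutions, that is, the solutions of the scalar problems with strictly positive weights. For a polyhedral ground set these are all the solutions (see [14]). In general they are not, so Theorem 5.3 of [1] does not hold as stated (we use the numbering of the preprint).

Earlier results suggest that the loss should be small. For the efficient points of a compact convex set, the proper ones are dense by the theorem of Arrow, Barankin and Blackwell [2]. For strongly monotone problems every solution is determined by a point of the $(p-1)$-dimensional simplex of weights (see [13], and [7] for strongly convex optimization). For merely monotone problems and for polynomial problems, the work we know of concerns connectedness, semialgebraicity and the number of components (see [9], [10], [11]). We are not aware of an earlier sharp dimension bound for monotone problems.

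We show that the loss can have dimension quadratic in $p$, and we determine the exact bound. Put
$$d(p,r)=r(p-2)-\binom r2+1,\qquad 1\le r\le p.$$
For $p=6$ these numbers are $5,8,10,11,11,10$. Consider continuous monotone semialgebraic problems whose solution set contains no line segment. The last condition excludes, for instance, the inflation of dimension by dummy variables; Theorem 4.1 also gives a bound without it.

- The solutions of rank $r$ form a set of dimension at most $d(p,r)$, whatever the number of variables (Theorem 4.1).
- Let $p\ge4$. Every semialgebraic set, partitioned into semialgebraic pieces $X_2,\dots,X_p$ with $\dim X_r\le d(p,r)$, is homeomorphic to the set of improper solutions of such a problem, with $X_r$ corresponding to rank $r$. The operators can be taken affine and the ground set compact (Theorem 5.1).

For gradients of convex functions on a compact set, the improper solutions of such a problem have dimension at most $p-2$ (Proposition 4.1). The quadratic growth is therefore absent from problems of this class that come from convex vector optimization on compact sets.

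Our starting point is the description of Pareto points by lexicographic orders, which is due to Martínez-Legaz [15]; see also Che, Kim, Kojima and Ryan [4]. We identify the least length of such a description with the least rank of a Fenchel dual variable.

Section 2 collects notation and tools. Section 3 treats dual variables of bounded rank. The upper bounds are proved in Section 4. Section 5 contains the constructions, including one which shows that semialgebraicity cannot be dropped.

## 2 Mathematical preliminaries

Throughout, $p\ge2$, the set $K\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F:K\to\mathbb R^{n\times p}$ has columns $F_1,\dots,F_p$. Let $e_1,\dots,e_p$ be the unit vectors of $\mathbb R^p$, let $\mathbf 1$ be their sum and $\Delta$ their convex hull. We put $C=\mathbb R^p_+\setminus\{0\}$ and
$$\max M=\{y\in M\mid (y+C)\cap M=\varnothing\},\qquad M\subseteq\mathbb R^p.$$
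The relations $\le$ and $\ge$ are componentwise.

For $x\in K$ the set $Y(x)=\{F(x)^T(y-x)\mid y\in K\}$ is convex and contains $0$. The vector variational inequality asks for $x\in K$ with
$$(VVI)\qquad Y(x)\cap(-C)=\varnothing .$$
Its solution set is denoted by $\mathrm{Sol}$.

**Definition 2.1** (cf. [1], [5]) *A map $\gamma:K\rightrightarrows\mathbb R^p$ is a gap function for $(VVI)$ if its zero set $\{x\mid0\in\gamma(x)\}$ equals $\mathrm{Sol}$ and $\gamma(x)\cap(-C)=\varnothing$ for all $x\in K$.*

**Definition 2.2** *The problem $(VVI)$ is called*

*(i) monotone if every $F_i$ is continuous and $\langle F_i(x)-F_i(y),x-y\rangle\ge0$ for all $x,y\in K$;*

*(ii) semialgebraic if $K$ and the graph of $F$ are semialgebraic;*

*(iii) segment-free if $\mathrm{Sol}$ contains no nondegenerate line segment.*

We write $y\succ0$ if $y\neq0$ and the first nonzero entry of $y$ is positive. We write $y\succeq0$ if $y\succ0$ or $y=0$. The vectors $y\succeq0$ form a convex cone.

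**Lemma 2.1** (lexicographic separation, see [16]) *Let $Q$ be a convex subset of a real vector space of dimension at most $r$, with $0\notin Q$. Then there is a linear map $\ell$ into $\mathbb R^r$ such that $\ell(q)\succ0$ for all $q\in Q$.*

**Definition 2.3** *For $W\in\mathbb R^{r\times p}$ put*
$$S(W)=\{x\in K\mid Wy\succeq0\ \ \forall y\in Y(x)\}.$$
*The matrix $W$ is a certificate for $x$ if $x\in S(W)$ and every column of $W$ is $\succ0$.*

The condition on the columns means that $Wc\succ0$ for all $c\in C$. For $\mu\in\Delta$, the set $S(\mu^T)$ is the solution set of the scalar variational inequality with operator $F(\cdot)\mu$. The points of the sets $S(\mu^T)$ with $\mu\in\operatorname{ri}\Delta$ are the *proper solutions*.

We use the following facts about semialgebraic sets, with $\dim\varnothing=-1$.

**Lemma 2.2** [3, Chapters 2 and 9]

*(i) A set defined by a first-order formula from semialgebraic sets is semialgebraic. Every semialgebraic set is a finite union of locally closed semialgebraic sets.*

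*(ii) If $f$ is a semialgebraic map on $E\ne\varnothing$ whose fibres have dimension at most $k$, then $\dim f(E)\le\dim E\le\dim f(E)+k$.*

*(iii) If $E\neq\varnothing$ is semialgebraic, then $\dim(\operatorname{cl}E\setminus E)<\dim E$.*

*(iv) A compact semialgebraic set has a finite semialgebraic triangulation in which each of finitely many given semialgebraic subsets is a union of open simplices.*

**Lemma 2.3** *Let $\mathcal U$ be a semialgebraic convex cone containing $0$, not necessarily closed. Then $\mathcal U=\mathbb R_+U$ for a compact convex semialgebraic set $U$ containing $0$.*

**Proof:** Write the intersection of $\mathcal U$ with the unit sphere as a finite union of locally closed semialgebraic sets $E_i$. Let $\rho_i(u)$ be the distance from $u$ to the compact set $\operatorname{cl}E_i\setminus E_i$, with $\rho_i=1$ if this set is empty. The set $\{\rho_i(u)u\mid u\in\operatorname{cl}E_i\}$ is compact, lies in $\mathcal U$, and contains a positive multiple of each point of $E_i$. Let $U$ be the convex hull of these sets and $0$. □

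## 3 Fenchel gap functions with dual variables of bounded rank

Fix $x\in K$ and write $A=F(x)^T$. The map obtained from Fenchel duality in [1, Section 5.1] is
$$\Phi^*(T;x)=\max\{(T-A)v+Ax-Ty\mid v\in\mathbb R^n,\ y\in K\},\qquad T\in\mathbb R^{p\times n}.$$
For $1\le r\le p$ we define
$$\gamma_r(x)=\bigcup_{\operatorname{rank}T\le r}\Phi^*(T;x),\qquad Z_r=\{x\in K\mid0\in\gamma_r(x)\}.$$
Thus $\gamma_p$ is the Fenchel gap function of [1]. Let $L_T$ denote the range of $T-A$.

**Proposition 3.1** *One has $0\in\Phi^*(T;x)$ if and only if*
$$(L_T+\mathbb R_+Y(x))\cap(-C)=\varnothing.\tag{3.1}$$
*Moreover $Z_1\subseteq\dots\subseteq Z_p=\mathrm{Sol}$, and $\gamma_r$ is a gap function if and only if $Z_r=\mathrm{Sol}$.*

**Proof:** Since $(T-A)v+Ax-Ty=(T-A)(v-y)-A(y-x)$, we have $\Phi^*(T;x)=\max(L_T-Y(x))$. The set $L_T-Y(x)$ contains $0$, so none of its maximal points lies in $-C$. The point $0$ is maximal exactly when $L_T+Y(x)$ misses $-C$, which by scaling is (3.1). Condition (3.1) implies $x\in\mathrm{Sol}$, and for $T=A$ the converse holds. □

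**Definition 3.1** *The rank of $x\in\mathrm{Sol}$ is the least $r\ge1$ with $x\in Z_r$. The set of solutions of rank $r$ is denoted by $\mathrm{Sol}_r$.*

**Theorem 3.1** *Let $1\le r\le p$. Then $x\in Z_r$ if and only if $x$ has a certificate with $r$ rows.*

**Proof:** Let $W$ be such a certificate and $P$ the orthogonal projection onto its row space. Then $T=PA$ has rank at most $r$ and $L_T\subseteq\ker W$. Hence $Wy\succeq0$ on $L_T+\mathbb R_+Y(x)$, which gives (3.1).

Conversely, let $T$ satisfy (3.1) with $\operatorname{rank}T\le r$. The space $V=L_T+\operatorname{Im}T$ contains $Y(x)$, and $\dim V/L_T\le r$. We first find linear functionals $\ell_1,\dots,\ell_s$ on $V$, with $1\le s\le r$, such that
$$(\ell_1,\dots,\ell_s)\succeq0\ \text{ on }Y(x),\qquad(\ell_1,\dots,\ell_s)\succ0\ \text{ on }V\cap C.\tag{3.2}$$
If $V\cap C=\varnothing$, take $s=1$ and $\ell_1=0$.

Otherwise the convex set $Q=L_T+\mathbb R_+Y(x)+(V\cap C)$ contains $V\cap C$ and misses $0$. Lemma 2.1, applied in $V/L_T$, gives $(\ell_1,\dots,\ell_r)\succ0$ on $Q$. Let $s$ be the least index for which the second part of (3.2) holds. Then some $c\in V\cap C$ is annihilated by $\ell_1,\dots,\ell_{s-1}$. If some $y\in Y(x)$ violated the first part, then $ty+c\in Q$ would have a lexicographically negative image for large $t$. This proves (3.2).

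Next we extend the functionals to $\mathbb R^p$. For $J\subseteq\{1,\dots,p\}$ let $V_J$ be the cone of nonnegative vectors of $V$ supported in $J$. By Farkas' lemma, a functional $\ell$ on $V$ which is nonnegative on $V_J$ is the restriction of a row vector whose entries in $J$ are nonnegative. If $\ell$ is positive on $V_J\setminus\{0\}$, these entries can be chosen positive: apply the same fact to $\ell-\varepsilon\mathbf 1^T$ for small $\varepsilon>0$.

Start with $J_1=\{1,\dots,p\}$. At step $i$, extend $\ell_i$ to a row $w_i$ which is nonnegative on $J_i$, and positive there if $i=s$. Then put $J_{i+1}=\{j\in J_i\mid w_{ij}=0\}$. The extension exists by (3.2), because $\ell_1,\dots,\ell_{i-1}$ vanish on $V_{J_i}$. The rows $w_1,\dots,w_s$, followed by $r-s$ zero rows, form a certificate. □

The first nonzero row of a certificate is nonnegative. This recovers the known fact that every solution lies in $S(\mu^T)$ for some $\mu\in\Delta$.

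In our notation, the map with vector variables from [1, Section 5.2] is
$$\widetilde\gamma(x)=\bigcup_{\mu\in\operatorname{ri}\Delta}\Big[Ax+\operatorname{Im}(\mathbf 1\mu^TA-A)-\big(\min_{y\in K}\mu^TAy\big)\mathbf 1\Big],$$
where a term is empty if its minimum is not attained.

**Corollary 3.1** *The zero set of $\widetilde\gamma$, the set $Z_1$ and the set of proper solutions coincide.*

**Proof:** If the term with index $\mu$ contains $0$, multiplication by $\mu^T$ gives $x\in S(\mu^T)$. Conversely, if $x\in S(\mu^T)$, that term contains $Ax+(\mathbf 1\mu^TA-A)x-(\mu^TAx)\mathbf 1=0$. Now apply Theorem 3.1 with $r=1$. □

The next lemma supplies lower bounds on the rank.

**Lemma 3.1** *Let $W$ be a certificate for $x$ with $r\ge2$ rows, and let $W'$ consist of its first $r-1$ rows. Suppose that*
$$\operatorname{rank}W'=r-1,\qquad W'e_p=0,\qquad\{y\mid W'y\succ0\}\subseteq\mathbb R_+Y(x).$$
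*Then $x$ has rank $r$.*

**Proof:** Let $T$ satisfy (3.1). If $L_T\not\subseteq\ker W'$, there is $l\in L_T$ with $W'l\succ0$. Then $l-e_p\in\mathbb R_+Y(x)$, and $-e_p=-l+(l-e_p)$ contradicts (3.1). Hence $L_T\subseteq\ker W'$. This kernel contains $e_p\notin L_T$, so $\dim L_T\le p-r$.

The range of $A$ contains an open half-space, so $\operatorname{rank}A=p$. Therefore $\operatorname{rank}T\ge p-\dim L_T\ge r$. On the other hand $x\in Z_r$ by Theorem 3.1. □

**Example 3.1** Let $K$ be the product of the $p-1$ discs $a_j^2+b_j^2\le2a_j$, and let $F$ be constant with
$$F^T(a,b)=(a_1,\ a_2+b_1,\ \dots,\ a_{p-1}+b_{p-2},\ b_{p-1})^T.$$
Chains of this kind are familiar from facial reduction (cf. [18]). Each disc generates the cone $\{a_j>0\}\cup\{0\}$. Looking at the first disc with a nonzero component, one finds
$$\mathbb R_+Y(0)=\{0\}\cup\{y\mid(y_1,\dots,y_{p-1})\succ0\}.$$
By Lemma 3.1 with the identity matrix as $W$, the origin is a solution of rank $p$.

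**Remark 3.1** Theorem 5.3 of [1] states that $\widetilde\gamma$ is a gap function under an external stability condition, which holds for every compact $K$. Example 3.1 refutes this, already for $p=2$. The proof in [1] establishes stability with matrix variables and then uses it for vector variables.

## 4 Upper bounds for monotone problems

The solution set of a monotone scalar variational inequality is convex. A variant of Minty's argument extends this to lexicographic orders.

**Lemma 4.1** *If $(VVI)$ is monotone and every column of $W$ is $\succ0$, then $S(W)$ is a convex subset of $\mathrm{Sol}$.*

**Proof:** The inclusion holds because $Wc\succ0$ on $C$. Let $x,x'\in S(W)$, and put $a=F(x)^T(x'-x)$ and $b=F(x')^T(x-x')$. Monotonicity gives $a+b\le0$, while $W(a+b)\succeq0$. Hence $a+b=0$.

Let $z=(1-t)x+tx'$ with $0\le t\le1$. The affine map
$$h(v)=(1-t)F(x)^T(v-x)+tF(x')^T(v-x')$$
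satisfies $h(z)=t(1-t)(a+b)=0$ and $Wh(v)\succeq0$ on $K$. By monotonicity, for $v\in K$,
$$F(v)^T(v-z)=(1-t)F(v)^T(v-x)+tF(v)^T(v-x')\ge h(v).$$
Insert $v=z+s(y-z)$ with $y\in K$, divide by $s$ and let $s\downarrow0$. This gives $F(z)^T(y-z)\ge h(y)$, and so $WF(z)^T(y-z)\succeq0$. □

**Theorem 4.1** *Let $(VVI)$ be monotone and semialgebraic, and let every convex subset of $\mathrm{Sol}$ have dimension at most $k$, where $k\ge0$. Then the sets $\mathrm{Sol}_r$ are semialgebraic and*
$$\dim\mathrm{Sol}_r\le d(p,r)+k,\qquad r=1,\dots,p.$$
*In particular, if the problem is segment-free, then $\dim Z_1\le p-1$ and $\dim\mathrm{Sol}\le\binom{p-1}2+1$.*

**Proof:** Semialgebraicity follows from Lemma 2.2(i). Let $x\in\mathrm{Sol}_r$. By Theorem 3.1, $x$ has a certificate $W$ with $r$ rows and none with fewer.

The lexicographic sign of $Wy$ is unchanged if we add a multiple of a row to a later row, multiply a row by a positive number, or delete a zero row. Hence the rows of $W$ are independent, and by Gram–Schmidt we may take them orthonormal. If $r\ge2$, some column of $W$ vanishes in the first $r-1$ rows, since otherwise these rows would form a certificate.

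So $W$ belongs to the set $\mathcal W$ of orthonormal $r$-frames whose first $r-1$ vectors lie in a common coordinate hyperplane. Choosing the vectors one after another, we obtain
$$\dim\mathcal W=\sum_{i=1}^{r-1}(p-1-i)+(p-r)=d(p,r).\tag{4.1}$$
Consider the semialgebraic set of pairs $(W,x)\in\mathcal W\times K$ such that $W$ is a certificate for $x$. Its fibres over $\mathcal W$ have dimension at most $k$ by Lemma 4.1, and its projection to $K$ contains $\mathrm{Sol}_r$. Lemma 2.2(ii) gives the bound.

Finally, $d(p,r+1)-d(p,r)=p-2-r$, so the largest value is $d(p,p-1)=\binom{p-1}2+1$. □

A monotone operator $F_i$ is *paramonotone* if $\langle F_i(x)-F_i(y),x-y\rangle=0$ implies $F_i(x)=F_i(y)$. Strictly monotone operators and gradients of differentiable convex functions on $\mathbb R^n$ have this property (see [12]). For such operators the argument of [2] can be adapted and gives a much smaller bound.

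**Proposition 4.1** *Let $K$ be compact, and let $(VVI)$ be monotone and segment-free with all $F_i$ paramonotone. Then $\mathrm{Sol}\subseteq\operatorname{cl}Z_1$. If the problem is also semialgebraic, then $\dim(\mathrm{Sol}\setminus Z_1)\le p-2$.*

**Proof:** Let $x\in\mathrm{Sol}$ and $\Delta_\varepsilon=\{\mu\in\Delta\mid\mu\ge\varepsilon\mathbf 1\}$, where $0<\varepsilon<1/p$. A variational inequality with a continuous operator on a nonempty compact convex set has a solution [8]. Apply this on $K\times\Delta_\varepsilon$ to
$$(z,\mu)\mapsto\big(F(z)\mu,\,-F(z)^T(z-x)\big).$$
We obtain $z_\varepsilon\in S(\mu_\varepsilon^T)\subseteq Z_1$ with
$$\nu^TF(z_\varepsilon)^T(z_\varepsilon-x)\le\mu_\varepsilon^TF(z_\varepsilon)^T(z_\varepsilon-x)\le0\qquad\forall\nu\in\Delta_\varepsilon.$$
A cluster point $z$ as $\varepsilon\downarrow0$ satisfies $F(x)^T(z-x)\le F(z)^T(z-x)\le0$. Since $x\in\mathrm{Sol}$, both vectors vanish.

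For $v\in[x,z]$, monotonicity gives $F(v)^T(z-x)=0$, and paramonotonicity gives $F(v)=F(x)$. Thus $Y(v)=Y(x)$ and $[x,z]\subseteq\mathrm{Sol}$. It follows that $x=z\in\operatorname{cl}Z_1$. The last assertion follows from Theorem 4.1 and Lemma 2.2(iii). □

## 5 Problems with prescribed sets of missed solutions

### 5.1 A class of affine monotone problems

We use the standard lifting of a point to the vector of its monomials. No attempt is made to keep the number of variables small.

Let $\Omega\subseteq\mathbb R^N$ be compact, and let $m:\mathbb R^N\to\mathbb R^p$ be linear with $m(\Omega)=\Delta$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^N$ of degree at most $N+3$, with the monomials as an orthonormal basis. For $\beta,f\in\mathcal P$ write $\beta(f)=\langle\beta,f\rangle$, and for $u\in\mathcal P^p$ write $\beta(u)=(\beta(u_1),\dots,\beta(u_p))^T$.

Define $\delta_\omega\in\mathcal P$ by $\delta_\omega(f)=f(\omega)$. The map $\omega\mapsto\delta_\omega$ is a polynomial embedding. No $\delta_\omega$ lies between two other points of its image, as one sees by evaluating at $\|\cdot-\omega\|^2$.

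Let $U\subseteq\mathcal P^p$ be a compact convex set such that
$$0\in U,\qquad m(\omega)^Tu(\omega)\ge0\quad\forall u\in U,\ \omega\in\Omega.\tag{5.1}$$
With $c_i=\|m(\cdot)-e_i\|^2\in\mathcal P$, put
$$K=\operatorname{conv}\{\delta_\omega\mid\omega\in\Omega\}\times U,\qquad F_i(\beta,u)=(c_i-u_i,\ u+\beta e_i).\tag{5.2}$$
Here $\beta e_i\in\mathcal P^p$ has $\beta$ in position $i$ and zeros elsewhere. The set $K$ is compact and convex. The operators are affine and monotone, since
$$\big\langle F_i(\beta,u)-F_i(\beta',u'),(\beta-\beta',u-u')\big\rangle=\|u-u'\|^2.\tag{5.3}$$
We write $x_\omega=(\delta_\omega,0)$.

**Lemma 5.1** *The problem (5.2) has the following properties.*

*(i) If $(\beta,0)\in K$ and $u\in U$, then $\beta(u)\in Y(\beta,0)$.*

*(ii) If $\omega\in\Omega$, the first row of $W$ is $m(\omega)^T$, and $Wu(\omega)\succeq0$ for all $u\in U$, then $x_\omega\in S(W)$. In particular $x_\omega\in S(m(\omega)^T)$.*

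*(iii) For $\mu\in\Delta$, every point of $S(\mu^T)$ has the form $(\beta,0)$, where $\beta$ is a convex combination of points $\delta_\omega$ with $\omega\in\Omega$ and $m(\omega)=\mu$.*

**Proof:** Put $c=(c_1,\dots,c_p)$. From (5.2),
$$Y(\beta,0)=\{\beta'(c)-\beta(c)+\beta(u)\mid(\beta',u)\in K\},$$
which gives (i). For $\mu\in\Delta$ we have
$$\mu^Tc(\omega)=\|m(\omega)-\mu\|^2+1-\|\mu\|^2.\tag{5.4}$$
Therefore $c(\omega')-c(\omega)$ is zero if $m(\omega')=m(\omega)$, and otherwise has positive product with $m(\omega)$. In both cases $W(c(\omega')-c(\omega))\succeq0$. Taking convex combinations and adding $Wu(\omega)$ proves (ii).

For (iii), let $(\beta,u)\in S(\mu^T)$ and choose $\omega\in\Omega$ with $m(\omega)=\mu$. By (ii), $x_\omega\in S(\mu^T)$ too. Test each of these two solutions against the other and add the inequalities. By (5.3), $u=0$. Then $\beta$ minimizes $\beta'\mapsto\beta'(\mu^Tc)$ over the first factor of $K$, and (5.4) completes the proof. □

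For a polynomial $\varphi$ and a polynomial map $v$ into $\mathbb R^p$, both of degree at most $N+2$, we define
$$[\varphi,v]=v+(\varphi-m^Tv)\mathbf 1\in\mathcal P^p.$$
On $\Omega$ we have $m^T[\varphi,v]=\varphi$. Also $[\varphi,v]=v$ wherever $\varphi$ and $m^Tv$ both vanish.

### 5.2 Semialgebraic problems

**Theorem 5.1** *Let $p\ge3$, and let $X\subseteq\mathbb R^q$ be the union of pairwise disjoint semialgebraic sets $X_2,\dots,X_p$ with $\dim X_r\le d(p,r)$. If $p=3$, assume that $X_3=\varnothing$. Then there is a segment-free problem $(VVI)$ with $p$ affine monotone operators on a compact convex semialgebraic set such that*

*(i) some semialgebraic homeomorphism $X\to\mathrm{Sol}\setminus Z_1$ maps each $X_r$ onto $\mathrm{Sol}_r$;*

*(ii) $Z_1$ is homeomorphic to $\mathbb R^{p-1}$, and the closures of $Z_1$ and $\mathrm{Sol}\setminus Z_1$ are disjoint.*

**Proof:** We assign a different certificate to each point of $X$ and choose $U$ to generate the largest cone compatible with all of them. The main task is to show that no nontrivial convex combination of the points $x_\omega$ remains a solution.

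**The set $\Omega$.** After applying $x\mapsto x/\sqrt{1+\|x\|^2}$, we may assume that $X$ is bounded. Triangulate $\operatorname{cl}X$ by a complex $\Sigma_0$ so that every $X_r$ is a union of open simplices. Let $\Sigma$ consist of $\Sigma_0$ and a disjoint $(p-1)$-simplex $\theta$ with its faces. Realize $\Sigma$ with the unit vectors of $\mathbb R^N$ as vertices, put $\Omega=|\Sigma|$, and regard $X$ as a subset of $\Omega$.

Write $\sigma^\circ$ for the relative interior of a simplex $\sigma$. We call $\sigma$ the *carrier* of the points of $\sigma^\circ$, and we call it *labelled* if $\sigma^\circ\subseteq X$.

Let $b_\sigma$ be the product of the coordinates belonging to the vertices of $\sigma$. It is nonnegative on $\Omega$, and positive exactly at the points whose carrier contains $\sigma$. For a subcomplex $\Lambda$ this has three consequences:

- the polynomial $\psi_\Lambda=\sum_{\tau\in\Sigma\setminus\Lambda}b_\tau$ is nonnegative on $\Omega$ and vanishes there exactly on $|\Lambda|$;
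- if $\sigma\notin\Lambda$, then $b_\sigma=0$ on $|\Lambda|$;
- if $\sigma$ is maximal in $\Lambda$, then $b_\sigma=0$ on $|\Lambda|\setminus\sigma^\circ$.

Let $m$ map the vertices of $\theta$ to $e_1,\dots,e_p$. Let it map the vertices of $\Sigma_0$ to points in general position in the $(p-2)$-dimensional open facet
$$\{\mu\in\Delta\mid\mu_1,\dots,\mu_{p-1}>0,\ \mu_p=0\}.$$
Then $m$ has affine rank $\min\{\dim\sigma,p-2\}$ on each $\sigma\in\Sigma_0$. Over each $\mu\in\operatorname{ri}\Delta$ there is exactly one point of $\Omega$, and it lies in $\theta^\circ$.

**The certificates.** For each $\sigma$ with $\sigma^\circ\subseteq X_r$ we choose an affine map $W^\sigma:\mathbb R^N\to\mathbb R^{r\times p}$. Its first row is $w_1^\sigma=m^T$, and its rows $w^\sigma_i$, $i\ge2$, satisfy
$$w^\sigma_{il}=0\ \ (l<i),\qquad w^\sigma_{ii}=1,\qquad w^\sigma_{ip}=0\ \ (i<r).$$
By (4.1), this leaves $d(p,r)-(p-2)$ entries free. Since $\dim\sigma\le d(p,r)$, we can choose them so that $W^\sigma$ is injective on $\sigma$.

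The entry $w^\sigma_{23}$ is free, because $r=2$ or $p\ge4$. By adding constants we arrange that all free entries are positive on $\sigma$, and that the compact intervals $w^\sigma_{23}(\sigma)$ of different labelled simplices are disjoint. All columns of $W^\sigma$ are then $\succ0$ on $\sigma$.

Put $W(\omega)=W^\sigma(\omega)$ if the carrier $\sigma$ of $\omega$ is labelled, and $W(\omega)=m(\omega)^T$ otherwise. The set
$$\mathcal U=\{u\in\mathcal P^p\mid W(\omega)u(\omega)\succeq0\ \ \forall\omega\in\Omega\}$$
is a semialgebraic convex cone. Choose $U$ by Lemma 2.3. It satisfies (5.1), and we consider the problem (5.2).

Call a pair $(\varphi,v)$ of degree at most $N+2$ *admissible* if $\varphi\ge0$ on $\Omega$ and if
$$m(\omega)^Tv(\omega)=0,\qquad W(\omega)v(\omega)\succeq0$$
at every zero $\omega\in\Omega$ of $\varphi$. In this case $[\varphi,v]$ agrees with $v$ at these zeros. At the other points of $\Omega$, the first entry of $W[\varphi,v]$ is $\varphi>0$. Hence $[\varphi,v]\in\mathcal U$.

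**The prescribed solutions.** If $\omega_0\in\theta^\circ$, then $x_{\omega_0}$ is a proper solution by Lemma 5.1(ii). If $\omega_0\in X_r$, the same lemma shows that $W(\omega_0)$ is a certificate for $x_{\omega_0}$.

In the second case, every $y$ with $W(\omega_0)y\succeq0$ equals $u(\omega_0)$ for some $u\in\mathcal U$. If $m(\omega_0)^Ty=0$, use the admissible pair $(\|\cdot-\omega_0\|^2,y)$. If $m(\omega_0)^Ty>0$, take $u=y+R\|\cdot-\omega_0\|^2\mathbf 1$; by compactness, $m^Tu>0$ on $\Omega$ for large $R$. Lemma 5.1(i) and Lemma 3.1 now show that $x_{\omega_0}$ has rank $r$.

**There are no other solutions.** By Lemma 5.1(iii), any solution has the form $(\beta,0)$ with
$$\beta=\sum_{\omega\in M}\lambda_\omega\delta_\omega,\qquad\lambda_\omega>0,\quad\sum_{\omega\in M}\lambda_\omega=1,$$
where $M\subseteq\Omega$ is finite and $m$ takes a single value $\mu$ on $M$. Suppose that $M$ is not a single point of $X\cup\theta^\circ$. Then $\mu\notin\operatorname{ri}\Delta$.

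We shall find an admissible pair with $\varphi=0$ on $M$ and $\beta(v)\in-C$. A positive multiple of $[\varphi,v]$ lies in $U$, and $\beta([\varphi,v])=\beta(v)$. By Lemma 5.1(i), this contradicts $(\beta,0)\in\mathrm{Sol}$.

Choose $\omega_0\in M$ whose carrier $\sigma$ has the largest dimension. Let $\Lambda$ be the subcomplex generated by the carriers of the points of $M$. Then $\sigma$ is maximal in $\Lambda$.

*Case 1: $\sigma$ is not labelled.* Choose $j$ with $\mu_j=0$. The pair
$$\varphi=\|m-\mu\|^2+\psi_\Lambda,\qquad v=-b_\sigma e_j$$
is admissible, because $v$ vanishes on $|\Lambda|\setminus\sigma^\circ$ and $W=m^T$ on $\sigma^\circ$. Moreover $\beta(v)=-\beta(b_\sigma)e_j\in-C$.

*Case 2: $\sigma^\circ\subseteq X_r$, and $\sigma^\circ$ contains at least two points of $M$.* As $W^\sigma$ is injective, it has a first row $w_j^\sigma$ which is not constant on $M\cap\sigma^\circ$, and $2\le j\le r$. For $i<j$ let $\bar w_i$ be the constant value of row $i$ there. Choose an entry $s=w^\sigma_{jl}$, with $l>j$, which is not constant on $M\cap\sigma^\circ$. Its weighted mean and variance are
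$$\bar s=\frac{\beta(b_\sigma s)}{\beta(b_\sigma)},\qquad\kappa=\frac{\beta\big(b_\sigma(s-\bar s)^2\big)}{\beta(b_\sigma)}>0.$$

The space $H=\{y\mid\bar w_iy=0\ \ \forall i<j\}$ contains $e_p$. The rows $\bar w_i$ are triangular with nonzero diagonal. Hence $H$ contains vectors $h_j$ and $h_l$ which agree in the coordinates $j,\dots,p$ with $e_j$ and $e_l$, respectively. They satisfy $w_j^\sigma h_j=1$ and $w_j^\sigma h_l=s$. Put
$$\varphi=\|m-\mu\|^2+\psi_\Lambda+b_\sigma\sum_{i<j}\|w_i^\sigma-\bar w_i\|^2,$$
$$v=b_\sigma\big[(s-\bar s)(h_l-sh_j)+\kappa h_j-\varepsilon e_p\big],$$
where $\varepsilon>0$ is so small that $\kappa-\varepsilon w^\sigma_{jp}>0$ on $\sigma$.

The polynomial $\varphi$ vanishes on $M$. At its zeros in $\Omega\setminus\sigma^\circ$ we have $v=0$. At its zeros in $\sigma^\circ$, the first $j-1$ entries of $Wv$ vanish because $v\in H$, and entry $j$ is $b_\sigma(\kappa-\varepsilon w_{jp}^\sigma)>0$. So the pair is admissible. Since $\beta(b_\sigma(s-\bar s))=0$ and $\beta(b_\sigma(s-\bar s)s)=\kappa\beta(b_\sigma)$, we get
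$$\beta(v)=-\varepsilon\beta(b_\sigma)e_p\in-C.$$

*Case 3: $\sigma$ is labelled and $M\cap\sigma^\circ=\{\omega_0\}$.* By assumption $M\neq\{\omega_0\}$. Let $\Lambda'$ be generated by the carriers of the points of $M\setminus\{\omega_0\}$. Then $\sigma\notin\Lambda'$. Let $\tau$ be a maximal simplex of $\Lambda'$, so that $\tau^\circ$ meets $M\setminus\{\omega_0\}$.

If $\tau$ is labelled, choose $t$ strictly between the intervals $w_{23}^\sigma(\sigma)$ and $w_{23}^\tau(\tau)$. Otherwise choose any $t\notin w^\sigma_{23}(\sigma)$. Since $\mu_1>0$, there is a vector $y=\pm(y_1,-t,1,0,\dots,0)^T$ with $\mu^Ty=0$. Choose the sign so that $w_2^\sigma(\omega_0)y>0$. If $\tau$ is labelled, then $w_2^\tau y<0$ on $\tau$.

Take $\varepsilon>0$ with $w_2^\sigma(\omega_0)(y-\varepsilon e_p)>0$. With $g=\|\cdot-\omega_0\|^2$, put
$$\varphi=\|m-\mu\|^2+g\,\psi_{\Lambda'},\qquad v=\frac{b_\sigma}{\beta(b_\sigma)}(y-\varepsilon e_p)-\frac{g\,b_\tau}{\beta(g\,b_\tau)}\,y.$$
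Both denominators are positive. The zeros of $\varphi$ in $\Omega$ are $\omega_0$ and the points of $|\Lambda'|$ over $\mu$; they include $M$. At $\omega_0$ the vector $v$ is a positive multiple of $y-\varepsilon e_p$. On $\tau^\circ$ it is a positive multiple of $-y$, and on $|\Lambda'|\setminus\tau^\circ$ it vanishes. As $\mu^Ty=\mu_p=0$, the pair is admissible. Finally $\beta(v)=-\varepsilon e_p\in-C$.

**Conclusion.** We have shown that
$$\mathrm{Sol}=\{x_\omega\mid\omega\in X\cup\theta^\circ\},$$
with rank $1$ on $\theta^\circ$ and rank $r$ on $X_r$. No three of these points are collinear, so the problem is segment-free. The map $\omega\mapsto x_\omega$ is a polynomial embedding, and $\theta$ and $|\Sigma_0|$ are disjoint compact sets. This proves (i) and (ii). □

Together with Theorem 4.1 we obtain a classification.

**Corollary 5.1** *Consider the monotone, semialgebraic, segment-free problems with $p$ criteria and any number of variables. Up to semialgebraic homeomorphism, the following statements hold.*

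*(i) For $p\ge4$, a semialgebraic set with a semialgebraic partition $X_2,\dots,X_p$ occurs as $\mathrm{Sol}\setminus Z_1$, partitioned by rank, if and only if $\dim X_r\le d(p,r)$ for all $r$.*

*(ii) For $p\ge3$, a semialgebraic set $X$ occurs as the set of solutions missed by $\widetilde\gamma$ if and only if $\dim X\le\binom{p-1}2+1$.*

**Proof:** Necessity is Theorem 4.1 with $k=0$, and sufficiency is Theorem 5.1. For (ii) use Corollary 3.1 and take $X_{p-1}=X$. □

**Remark 5.1** For $p\ge4$, Theorem 4.1 is sharp for every $k$ and for all $r$ simultaneously. Take $\dim X_r=d(p,r)$ in Theorem 5.1, multiply $K$ by $[0,1]^k$, and extend the operators by zero components. The sets $Y(x)$ do not change, so each $\mathrm{Sol}_r$ is multiplied by the cube.

**Example 5.1** Let $p\ge4$, and let $X=X_p$ be a sphere of dimension $\binom{p-1}2$. Then $\widetilde\gamma,\gamma_1,\dots,\gamma_{p-1}$ all have the same zero set, an open cell of dimension $p-1$. The remaining solutions form a copy of the sphere at positive distance from this cell. For $p=10$, lowering the permitted rank from $10$ to $9$ thus loses a component of dimension $36$ and retains only a set of dimension $9$.

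### 5.3 Problems which are not semialgebraic

We use a standard result of dimension theory (see [17]): *a subset of $[0,1]^{q+1}$ which meets every continuum joining two fixed opposite faces has covering dimension at least $q$.* The selection of such a set over a Cantor set, with which the next proof begins, is also classical.

**Theorem 5.2** *For every $q\ge1$ there is a segment-free problem $(VVI)$ with three affine monotone operators on a compact convex set such that $\mathrm{Sol}\setminus Z_1$ has covering dimension at least $q$.*

**Proof:** Let $I$ be a nondegenerate closed segment in $\{\mu\in\Delta\mid\mu_1,\mu_2>0,\ \mu_3=0\}$, and let $E\subseteq I$ be a Cantor set. Let $m:\mathbb R^3\times\mathbb R^q\to\mathbb R^3$ be the projection.

The continua in $I\times[0,1]^q$ which project onto $I$ form a compact space in the Hausdorff metric. Choose a continuous surjection $\mu\mapsto H_\mu$ from $E$ onto this space. The set
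$$\Gamma=\{\omega\mid m(\omega)\in E,\ \omega\in H_{m(\omega)}\}$$
is compact, and $m(\Gamma)=E$. Let $f$ be a continuous map from a Cantor subset of $\mathbb R$ onto $\Gamma$, and put
$$a(\mu)=\min\{a\mid m(f(a))=\mu\},\qquad\omega(\mu)=f(a(\mu)),\qquad\mu\in E.$$
The function $a$ is lower semicontinuous, so preimages of open sets under $\omega(\cdot)$ are $\sigma$-compact. The set $X=\{\omega(\mu)\mid\mu\in E\}$ meets every $H_\mu$, so its covering dimension is at least $q$.

Fix $z_0\in\mathbb R^q\setminus[0,1]^q$ and put $\Omega=\Gamma\cup(\Delta\times\{z_0\})$. Let $G\subseteq\mathcal P^3$ consist of the following elements:

(a) $\big[\|m-\mu\|^2,\ (\varepsilon^2-\|\cdot-\zeta\|^2)e_3\big]$, where $\mu\in E$, $\zeta\in\mathbb Q^{3+q}$, $\varepsilon\in\mathbb Q$ and $\|\omega(\mu)-\zeta\|<\varepsilon$;

(b) $\big[\|\cdot-(\mu,z_0)\|^2,\ -e_j\big]$, where $\mu\in\Delta$ and $\mu_j=0$.

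The set $G$ is a countable union of compact sets $G_i$. Choose $t_i>0$ such that the sets $t_iG_i$ shrink to $0$, and let $U$ be the convex hull of $\{0\}\cup\bigcup_it_iG_i$. Then $U$ is compact and satisfies (5.1). Consider the problem (5.2).

For $\omega\in X$ let $W$ have the rows $m(\omega)^T$ and $e_3^T$. For $u\in G$ the first entry of $Wu(\omega)$ is positive, unless $u$ is of type (a) with $\omega=\omega(\mu)$. In that case the first entry is zero and the second is positive. By Lemma 5.1(ii), $W$ is a certificate for $x_\omega$. By Lemma 5.1(iii), this solution is not proper. The points $x_\omega$ with $\omega\in\operatorname{ri}\Delta\times\{z_0\}$ are proper solutions.

By Lemma 5.1(iii), any further solution would be a point $(\beta,0)$ with $\beta$ supported over some $\mu\in\Delta\setminus\operatorname{ri}\Delta$. If $\mu\notin E$, then $\beta=\delta_{(\mu,z_0)}$, and an element $u$ of type (b) gives $\beta(u)\in-C$. If $\mu\in E$ and $\beta\ne\delta_{\omega(\mu)}$, then $\beta(\|\cdot-\omega(\mu)\|^2)>0$, and an element $u$ of type (a) with small $\varepsilon$ gives $\beta(u)\in-C$. Both cases are excluded by Lemma 5.1(i).

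So all solutions have the form $x_\omega$, the problem is segment-free, and $\mathrm{Sol}\setminus Z_1$ is homeomorphic to $X$. □

## References

[1] Altangerel, L.; Boţ, R.I.; Wanka, G., *Conjugate duality in vector optimization and some applications to the vector variational inequality,* Preprint 2006-4, Fakultät für Mathematik, Technische Universität Chemnitz. Journal version: Journal of Mathematical Analysis and Applications 329, 1010-1035, 2007.

[2] Arrow, K.J.; Barankin, E.W.; Blackwell, D., *Admissible points of convex sets,* Contributions to the Theory of Games II, Princeton University Press, 87-91, 1953.

[3] Bochnak, J.; Coste, M.; Roy, M.-F., *Real algebraic geometry,* Berlin: Springer, 1998.

[4] Che, Y.-K.; Kim, J.; Kojima, F.; Ryan, C.T., *Characterizing Pareto optima: sequential utilitarian welfare maximization,* arXiv:2008.10819, 2020.

[5] Chen, G.Y.; Goh, C.J.; Yang, X.Q., *On gap functions for vector variational inequalities,* in: Vector variational inequalities and vector equilibria, Kluwer, 55-72, 2000.

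[6] Giannessi, F., *Theorems of alternative, quadratic programs and complementarity problems,* in: Variational inequalities and complementarity problems, Wiley, 151-186, 1980.

[7] Hamada, N.; Hayano, K.; Ichiki, S.; Kabata, Y.; Teramoto, H., *Topology of Pareto sets of strongly convex problems,* arXiv:1904.03615, 2019.

[8] Hartman, P.; Stampacchia, G., *On some non-linear elliptic differential-functional equations,* Acta Mathematica 115, 271-310, 1966.

[9] Hieu, V.T., *An application of the Tarski-Seidenberg theorem with quantifiers to vector variational inequalities,* arXiv:1803.00201, 2018.

[10] Hieu, V.T., *Disconnectedness and unboundedness of the solution sets of monotone vector variational inequalities,* arXiv:1804.01078, 2018.

[11] Huong, N.T.T.; Yao, J.-C.; Yen, N.D., *Polynomial vector variational inequalities under polynomial constraints and applications,* SIAM Journal on Optimization 26, 1060-1071, 2016.

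[12] Iusem, A.N., *On some properties of paramonotone operators,* Journal of Convex Analysis 5, 269-278, 1998.

[13] Lee, G.M.; Kim, D.S.; Lee, B.S.; Yen, N.D., *Vector variational inequality as a tool for studying vector optimization problems,* Nonlinear Analysis 34, 745-765, 1998.

[14] Lee, G.M.; Yen, N.D., *A result on vector variational inequalities with polyhedral constraint sets,* Journal of Optimization Theory and Applications 109, 193-197, 2001.

[15] Martínez-Legaz, J.E., *Lexicographical order and duality in multiobjective programming,* European Journal of Operational Research 33, 342-348, 1988.

[16] Martínez-Legaz, J.E.; Singer, I., *Lexicographical separation in $\mathbb R^n$,* Linear Algebra and its Applications 90, 147-163, 1987.

[17] Rubin, L.R.; Schori, R.M.; Walsh, J.J., *New dimension-theory techniques for constructing infinite-dimensional examples,* General Topology and its Applications 10, 93-102, 1979.

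[18] Sturm, J.F., *Error bounds for linear matrix inequalities,* SIAM Journal on Optimization 10, 1228-1248, 2000.

[19] Tanino, T.; Sawaragi, Y., *Conjugate maps and duality in multiobjective optimization,* Journal of Optimization Theory and Applications 31, 473-499, 1980.
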